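\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\tb}{\boldsymbol{\theta}}
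\newcommand{\rb}{\boldsymbol{\rho}}
\newcommand{\zb}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Near-Minimax UCB Algorithm for Multinomial Logistic\\ Regression Bandits at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multinomial logistic regression bandit, each action in $\Rb^d$ produces one of $K+1$ outcomes, and each outcome pays a known reward. Amani and Thrampoulidis proved a regret bound $\tilde O(RLKd\sqrt{\kappa T})$ for this problem. Here $R$ bounds the norm of the reward vector, and $L$ and $1/\kappa$ are the largest and smallest curvatures of the model over parameters of norm at most $S$. Later work moved the exponentially large constant $\kappa$ into an additive term $\kappa\,\mathrm{poly}(K)\,d^2$. We determine the minimax regret jointly in all the parameters. For all $K\ge2$, $S\ge1$, $d\ge32S^2+1$ and $T\ge1$ it equals
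\[
R\min\big\{LT,\ d\sqrt{LT}+\Psi d^2\big\},\qquad
\Psi=\max\big\{e^{(2-\sqrt2)S},\ \min\{\sqrt{Ke^S},e^S\}\big\},
\]
up to factors polylogarithmic in $\kappa$, $d$ and $T$. One always has $\Psi\le\sqrt\kappa$, and for fixed $K$ the factor $\Psi$ is of order $\kappa^{\sqrt2-1}$. A UCB algorithm attains the upper bound with high probability, in every dimension and for adversarially varying decision sets. In particular, its regret is $\tilde O(RLd\,\kappa^{1/4}\sqrt T)$ at all horizons. The result is statistical: we do not give an efficient implementation.
\end{abstract}

\section{Introduction}
Parametric bandit models let an agent use the feedback from one action to learn about all the others. When the feedback is a success or a failure, the usual choice is the logistic bandit \citep{filippi,faury}. Feedback often has more than two values. A customer who is shown a product may buy it, save it, dismiss it or ignore it, and these responses have different values to the seller. \citet{amani} modeled such responses by multinomial logit (MNL) regression, with one unknown parameter vector per outcome. Their main theorem bounds the regret of their algorithm MNL-UCB by $\tilde O(RLKd\sqrt{\kappa T})$.

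Two quantities make this bound large: the number of outcomes $K$, and the inverse curvature $\kappa$, which is exponential in the parameter norm $S$. Subsequent algorithms have a leading term free of $\kappa$, but they pay an additive \emph{transient} term of at least $\kappa K^{3/2}d^2$. Those guarantees are trivial until the horizon exceeds this quantity. In this paper, we find how much of the cost is necessary, by proving upper and lower bounds that agree at every horizon and for every number of outcomes.

{\bf Outline.} Section \ref{sec:formulate} defines the problem. Sections \ref{sec:scores}--\ref{sec:error} construct our confidence set and bound the resulting prediction error. Section \ref{sec:regret} states the regret bound and the matching lower bound. Section \ref{sec:discuss} relates the problem-dependent constants to one another. The appendix contains all remaining proofs.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\norm{\x}_{\Hb}^2=\x^T\Hb\x$. The standard basis vectors are $\e_i$, and $\sigma(u)=1/(1+e^{-u})$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. With $\delta$ the failure probability, we write
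\[
a\lesssim b\quad\text{if}\quad a\le C\big(S+\log(4KdT/\delta)\big)^C\,b .
\]
Both $S$ and $\log K$ are at most $\log\kappa$ (Lemma \ref{lem:constants}), so $\lesssim$ hides only factors polylogarithmic in $\kappa,d,T$ and $1/\delta$. We use $\tilde O$ in the same sense.

\subsection{Problem formulation}\label{sec:formulate}
{\bf Reward Model.} Let $K\ge2$ and $\Yc=\{0\}\cup[K]$. A parameter is a matrix $\tb\in\Rb^{K\times d}$ with rows $\bar\tb_1^T,\dots,\bar\tb_K^T$, and we put $\bar\tb_0=\mathbf0$. For $i\in\Yc$ and $E\subseteq\Yc$ define
\[
z_i(\x,\tb)=\frac{\exp(\bar\tb_i^T\x)}{\sum_{j\in\Yc}\exp(\bar\tb_j^T\x)},\qquad
z_E(\x,\tb)=\sum_{i\in E}z_i(\x,\tb).
\]
In round $t$ the agent receives a nonempty compact set $\Dc_t\subset\Rb^d$, which may depend on the past. It chooses $\x_t\in\Dc_t$ and observes an outcome $y_t$, which equals $i$ with conditional probability $z_i(\x_t,\tb_*)$. The parameter $\tb_*$ is unknown. Outcome $i$ pays a known reward $\rho_i\ge0$, with $\rho_0=0$. The expected reward is $\mu(\x,\tb)=\sum_i\rho_iz_i(\x,\tb)$. We write $\nu_t$ for the variance of $\rho_{y_t}$ given the past and $\x_t$.

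{\bf Goal.} The agent knows the horizon $T$ and seeks a small pseudo-regret
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_{\x\in\Dc_t}\mu(\x,\tb_*)-\mu(\x_t,\tb_*).
\]

\subsection{Contributions}
Our results are expressed through the constant
\begin{equation}\label{eq:Psi}
\Psi:=\max\Big\{e^{(2-\sqrt2)S},\ \min\big\{\sqrt{Ke^S},\,e^S\big\}\Big\}\le\sqrt\kappa .
\end{equation}

\noindent$\bullet$ We give a UCB algorithm with regret $\tilde O\big(d\sqrt{\sum_t\nu_t}+\norm{\rb}_\infty\Psi d^2\big)$ (Theorem \ref{thm:upper}). The transient term improves on the best earlier one by a factor of at least $K^{3/2}\sqrt\kappa$.

\noindent$\bullet$ The leading term adapts to the reward variance and has no polynomial factor in $K$. It is at most $Rd\sqrt{LT}$, which decreases like $K^{-1/2}$ once $K\ge e^S$. The whole bound improves the theorem of \citet{amani} by a factor of at least $K\kappa^{1/4}$ at every horizon, up to logarithms.

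\noindent$\bullet$ We prove a matching lower bound for $d\ge32S^2+1$ (Theorem \ref{thm:lower}). In particular, for each fixed $K\ge2$ the optimal exponent of $\kappa$ in the transient term is exactly $\sqrt2-1$.

\subsection{Related works}
{\bf Logistic Bandits.} \citet{filippi} obtained regret $\tilde O(\kappa d\sqrt T)$ for binary outcomes, and \citet{faury} reduced it to $\tilde O(d\sqrt T+\kappa d^2)$. \citet{abeille} found the optimal variance-dependent leading term and showed that the transient is mild on the unit ball. On general decision sets a long transient is unavoidable \citep{dong}; see also the exponential lower bound on the eluder dimension of \citet{bakhtiari}. \citet{kim} note that the optimal scaling of the $\kappa d^2$ term for generalized linear bandits is open. \citet{rajaraman} study a related burn-in cost for ridge bandits.

{\bf MNL Regression Bandits.} Table \ref{tab:compare} lists the closest results. The bound of \citet{boudart} is for a fixed finite decision set. It involves the reward variance $\nu_*$ of an optimal action, and its transient term has a further factor that depends on the smallest gap. The algorithms of \citet{zhang} and \citet{boudart} are computationally efficient, and \citet{he} lower the cost of the former by sketching.

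\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Leading term & Transient term\\
\midrule
\citet{amani}, MNL-UCB & $LKd\sqrt{\kappa T}$ & --\\
\citet{zhang} & $Kd\sqrt T$ & $\kappa K^{3/2}d^2$\\
\citet{lee} & $d\sqrt{KT}$ & $\kappa K^2d^2$\\
\citet{boudart} & $d\sqrt{K\nu_*T}$ & $\kappa K^2d^2$\\
Theorem \ref{thm:upper} & $d\sqrt{\sum_t\nu_t}\le d\sqrt{LT}$ & $\Psi d^2\le\sqrt\kappa\,d^2$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for $R=1$, omitting logarithms and powers of $S$.}\label{tab:compare}
\end{table}

{\bf Assortment Bandits.} The MNL model also appears in assortment selection \citep{agrawal}. There the agent offers a set of items and the user picks among them. That problem has different actions and parameters, and we do not treat it.

{\bf Techniques.} Fitting an MNL model on subsets of the outcomes is classical in statistics \citep{begg,hausman}. On each subset we use the score-based confidence set of \citet{faury}, which \citet{amani} applied to the full model. Lemma \ref{lem:geometry} uses the descent step of the minimum-norm-point method of \citet{gilbert}. Our lower bound builds on the hypercube argument for linear bandits \citep[Chapter 24]{lattimore}. The idea of hiding a good action among many uninformative ones appears in \citet{dong}.

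\section{A Conditional MNL UCB Algorithm}
The algorithm maintains a confidence set $\Cc_t$ and plays optimistically:
\begin{equation}\label{eq:ucb}
(\x_t,\tb_t)\in\argmax_{\x\in\Dc_t,\ \tb\in\Cc_t}\mu(\x,\tb).
\end{equation}
If $\tb_*\in\Cc_t$, then $r_t\le\mu(\x_t,\tb_t)-\mu(\x_t,\tb_*)$. The rest of this section constructs $\Cc_t$ and bounds this difference.

\subsection{Conditional scores}\label{sec:scores}
\begin{assumption}[Boundedness]\label{ass:bounded}
Every action has norm at most $1$, $\norm{\rb}\le R$, and $\tb_*\in\Theta:=\{\tb:\norm{\tb}\le S\}$ for a known $S\ge1$.
\end{assumption}
This is the assumption of \citet{amani}, and it is in force throughout. With $\z=(z_1,\dots,z_K)^T$ and $\A(\x,\tb)=\diag(\z)-\z\z^T$, define
\[
L:=\max_{\norm{\x}\le1,\ \tb\in\Theta}\lambda_{\max}(\A(\x,\tb)),\qquad
\frac1\kappa:=\min_{\norm{\x}\le1,\ \tb\in\Theta}\lambda_{\min}(\A(\x,\tb)).
\]
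These agree with their constants once the actions are scaled so that the longest has unit norm, because $\tb\x$ then ranges over the whole ball of radius $S$.

Conditionally on $y\in E$, the outcome follows an MNL model on $E$. We write $\E_{\tb}[\,\cdot\,|E,\x]$ and $\Var_{\tb}[\,\cdot\,|E,\x]$ for the mean and variance in this conditional model. Let $\Ec$ be the family of nonempty $E\subseteq\Yc$ with $|E|=2$ or $|\Yc\setminus E|\le2S^2$. A \emph{test} is a pair $(E,g)$, where $E\in\Ec$ and $g$ is one of the following functions on $E$:
\begin{itemize}
\item the indicator $\ind_i$ of an outcome $i\in E$;
\item the scaled reward $g(y)=\rho_y/r_E$, provided that $r_E:=\max_{i\in E}\rho_i-\min_{i\in E}\rho_i>0$.
\end{itemize}
The set $\Tc$ of tests satisfies $\log|\Tc|\le CS^2\log K\lesssim1$. Each test has a $d$-dimensional score and an information matrix:
\begin{align*}
\Ub_t^{E,g}(\tb)&:=\sum_{s<t:\ y_s\in E}\big(g(y_s)-\E_{\tb}[g|E,\x_s]\big)\x_s,\\
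\Hb_t^{E,g}(\tb)&:=\lambda I_d+\sum_{s<t:\ y_s\in E}\Var_{\tb}[g|E,\x_s]\,\x_s\x_s^T .
\end{align*}
We take $\lambda:=d\log(2+2T)+\log(2|\Tc|/\delta)$, so that $1\le\lambda\lesssim d$.

\subsection{Confidence set around \texorpdfstring{$\tb_*$}{theta*}}\label{sec:confidence}
We keep the parameters that pass every test:
\begin{equation}\label{eq:C}
\Cc_t:=\Big\{\tb\in\Theta:\ \norm{\Ub_t^{E,g}(\tb)}_{\Hb_t^{E,g}(\tb)^{-1}}\le3\sqrt\lambda\ \text{ for all }(E,g)\in\Tc\Big\}.
\end{equation}

\begin{theorem}[Confidence set]\label{thm:confidence}
With probability at least $1-\delta/2$, we have $\tb_*\in\Cc_t$ for all $t\in[T]$.
\end{theorem}

The proof is in Appendix \ref{app:confidence}. To compare $\tb_t$ with $\tb_*$, we merge the outcomes whose parameter vectors are short under both:
\[
\Lc_t:=\{i\in\Yc:\ \norm{\bar\tb_{ti}}\le1,\ \norm{\bar\tb_{*i}}\le1\}.
\]
This set contains $0$ and misses at most $2S^2$ outcomes. The \emph{cells} of round $t$ are $\Lc_t$ and the singletons $\{i\}$ with $i\notin\Lc_t$. There are at most
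\[
N:=e(1+S^2)
\]
cells, however large $K$ is.

For $G\subseteq\Yc$, abbreviate $z_G=z_G(\x_t,\tb_t)$ and $m_G=\E_{\tb_t}[\rho_y|G,\x_t]$, and let $z_G^*$ and $m_G^*$ be the same quantities under $\tb_*$. The error in the log-odds of $G$ against $G'$ is
\[
\eta_{G,G'}:=\log(z_G/z_{G'})-\log(z^*_G/z^*_{G'}).
\]
Two lemmas drive the analysis. The first bounds squared errors, weighted by true probabilities.

\begin{lemma}[Weighted errors]\label{lem:local}
On an event of probability at least $1-\delta$, we have $\tb_*\in\Cc_t$ for all $t\in[T]$, and there are $\xi_1,\dots,\xi_T\ge0$ with $\sum_t\xi_t\lesssim d^2$ such that in every round $t$:
\begin{enumerate}
\item[(a)] $\min\{z_G^*,z_{G'}^*\}\,\eta_{G,G'}^2\le\xi_t$ whenever $G,G'$ are both cells or both singletons;
\item[(b)] $z^*_{\Lc_t}\,|m_{\Lc_t}-m^*_{\Lc_t}|\le\sqrt{\nu_t\xi_t}$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:local} says little about a cell that is rare under $\tb_*$ but likely under $\tb_t$. Such cells cause the transient term. Let $J_t$ be a cell that maximizes $z_G^*$, and define
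\[
p_t:=\max\{z_G:\ G\text{ is a cell and }\eta_{G,J_t}>1\},
\]
with $p_t=0$ if there is no such cell.

\begin{lemma}[Overestimated mass]\label{lem:mass}
On the event of Lemma \ref{lem:local}, $\sum_{t=1}^Tp_t\lesssim\Psi d^2$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:main}. We describe the ideas first.

\subsection{Proof sketch of Lemmas \ref{lem:local} and \ref{lem:mass}}
On a pair of outcomes, the conditional model is a binary logistic model in dimension $d$. The pair tests therefore bound the past squared errors in $(\bar\tb_i-\bar\tb_j)^T\x$ by $\tilde O(d)$, with weights $\min\{z_i^*,z_j^*\}$. These weights can be $K$ times smaller than Lemma \ref{lem:local} requires for the cell $\Lc_t$. However, the log-odds and the mean reward of that cell are nearly linear in $\x$. The error in their nonlinear parts involves the individual outcomes with squared coefficients of total size $O(S^2/|\Lc_t|)$, which offsets the loss in the weights. The tests on the large sets $E$ then control the linear parts.

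For Lemma \ref{lem:mass}, one could divide Lemma \ref{lem:local}(a) by the smallest possible probability, but this costs a factor as large as $\kappa$. We use instead that the optimistic parameter must also have norm at most $S$.

\begin{lemma}[Splitting the norm]\label{lem:geometry}
Let $n_0\ge1$ be an integer, and let $\x_1,\dots,\x_n$ lie in the unit ball, with $n\ge18S^2n_0$. There are an index $t$ and a probability vector $\pi$ on $[t-1]$, with all $\pi_s\le1/n_0$, such that $\bar\x=\sum_s\pi_s\x_s$ satisfies
\[
\norm{\tb\bar\x}+\norm{\tb(\x_t-\bar\x)}\le S+1\qquad\text{for all }\tb\in\Theta.
\]
\end{lemma}

Suppose that in many rounds outcome $j$ dominates and outcome $i$ has probability about $e^{-\ell}$, yet $\tb_t$ predicts that $i$ is likely at $\x_t$. To fit the past, $\tb_t$ must separate the logits of $i$ and $j$ by $\ell$ at $\bar\x$. It must then close this gap along $\x_t-\bar\x$. Each step costs $\ell/\sqrt2$ in norm if both logits are free to move. But the pair test of $j$ against $0$ constrains the logit of $j$, and so one of the two steps costs the full $\ell$. Lemma \ref{lem:geometry} then gives, roughly, $(1+1/\sqrt2)\ell\le S$, that is, $\ell\le(2-\sqrt2)S$. The other term in \eqref{eq:Psi} arises when the merged cell takes the place of $i$ or $j$.

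\subsection{Error bound on the optimistic reward}\label{sec:error}
\begin{corollary}[Instantaneous regret]\label{cor:instant}
On the event of Lemma \ref{lem:local}, $r_t\lesssim\sqrt{\nu_t\xi_t}+\norm{\rb}_\infty p_t$ for all $t\in[T]$.
\end{corollary}
\begin{proof}
Write $\eta_G=\eta_{G,J_t}$, $\mu^*=\mu(\x_t,\tb_*)$ and $W=z_{J_t}/z_{J_t}^*$. Then $z_G=Wz_G^*e^{\eta_G}$, and $W\le N$ because $z^*_{J_t}\ge1/N$. Sum over cells and use $\sum_Gz_G^*(m_G^*-\mu^*)=0$ to get
\[
r_t\le\mu(\x_t,\tb_t)-\mu^*=\sum_GWz_G^*(e^{\eta_G}-1)(m_G^*-\mu^*)+z_{\Lc_t}(m_{\Lc_t}-m_{\Lc_t}^*).
\]
We have $z_G^*(m_G^*-\mu^*)^2\le\nu_t$, and $z_G^*\eta_G^2\le\xi_t$ by Lemma \ref{lem:local}(a). If $\eta_G\le1$, then $|e^{\eta_G}-1|\le2|\eta_G|$, so the summand of $G$ is at most $2N\sqrt{\nu_t\xi_t}$. If $\eta_G>1$, it is at most $\norm{\rb}_\infty z_G\le\norm{\rb}_\infty p_t$. By Lemma \ref{lem:local}(b), the last term is at most $eN\sqrt{\nu_t\xi_t}$ if $\eta_{\Lc_t}\le1$. Otherwise it is at most $\norm{\rb}_\infty p_t$.
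\end{proof}

Algorithm \ref{alg} summarizes the procedure. The cells appear only in the analysis.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
Receive $\Dc_t$ and form $\Cc_t$ by \eqref{eq:C}; if it is empty, replace it by $\Theta$.\;
Choose $(\x_t,\tb_t)$ by \eqref{eq:ucb}.\;
Take action $\x_t$ and record the outcome $y_t$.\;
}
\caption{Conditional MNL-UCB}\label{alg}
\end{algorithm}

\subsection{Regret bound of Conditional MNL-UCB}\label{sec:regret}
\begin{theorem}[Regret of Conditional MNL-UCB]\label{thm:upper}
Let $\delta\in(0,1)$ and $d,T\ge1$. Under Assumption \ref{ass:bounded}, Algorithm \ref{alg} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\lesssim d\Big(\sum_{t=1}^T\nu_t\Big)^{1/2}+\norm{\rb}_\infty\Psi d^2 .
\end{equation}
On the same event,
\begin{equation}\label{eq:main2}
R_T\lesssim R\min\big\{LT,\ d\sqrt{LT}+\Psi d^2\big\}\le4RLd\,\kappa^{1/4}\sqrt T .
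\end{equation}
\end{theorem}
\begin{proof}
Sum Corollary \ref{cor:instant} over $t$, and apply the Cauchy--Schwarz inequality and Lemmas \ref{lem:local} and \ref{lem:mass}. This gives \eqref{eq:main}. Next, $\nu_t=\rb^T\A(\x_t,\tb_*)\rb\le R^2L$. Also $r_t\le2SRL$ always, because $\A$ is the Jacobian of $\z$ with respect to the logits. These facts give the first inequality in \eqref{eq:main2}. The second follows from $\min\{LT,\Psi d^2\}\le d\sqrt{L\Psi T}$ and $1\le\Psi\le4L\sqrt\kappa$ (Lemma \ref{lem:constants}).
\end{proof}

The first bound in \eqref{eq:main2} is tight, even when the decision set is fixed.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge2$, $S\ge1$, $d\ge32S^2+1$, $T\ge1$ and $\rb=R\e_1$. There is a finite set $\Dc$ of unit vectors such that, when $\Dc_t=\Dc$ for all $t$, every algorithm satisfies
\[
\sup_{\tb_*\in\Theta}\E[R_T]\ge cR\min\big\{LT,\ d\sqrt{LT}+\Psi d^2/S^4\big\}.
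\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. With $\delta=1/(2T)$, the failure event of Theorem \ref{thm:upper} adds at most $SRL$ to the expected regret. The two theorems therefore give the minimax rate stated in the abstract.

\begin{remark}[Variance of an optimal action]
Suppose the decision set is fixed and finite. Let $\nu_*$ be the largest reward variance of an optimal action. Let $\chi\ge0$ be the smallest number such that every action has variance at most $\nu_*$ plus $\chi$ times its gap. Then $\sum_t\nu_t\le\nu_*T+\chi R_T$, and solving \eqref{eq:main} for $R_T$ gives
\[
R_T\lesssim d\sqrt{\nu_*T}+(\chi+\norm{\rb}_\infty\Psi)d^2 .
\]
Compared with \citet{boudart}, the leading term trades $\sqrt K$ for powers of $S$ and logarithms. Their leading term has no power of $S$, so for small $K$ it is better by those factors. Their lower bound $\Omega(d\sqrt{K\nu_*T})$ is stated without a $K$-independent bound on $\norm{\tb_*}$, so it does not conflict with ours.
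\end{remark}

\section{Discussion on \texorpdfstring{$\kappa$, $L$ and $\Psi$}{kappa, L and Psi}}\label{sec:discuss}
The algorithm uses none of these constants, but their sizes are needed to compare bounds. The following lemma is proved in Appendix \ref{app:constants}.

\begin{lemma}\label{lem:constants}
Let $\bar L=\min\{1,e^S/K\}$. Then $\bar L/4\le L\le3\bar L$ and
\[
\max\{K^2+Ke^S,\ e^{\sqrt2S}\}\le\kappa\le5\big(K^2+Ke^S+e^{\sqrt2S}\big).
\]
Consequently $\Psi\le\sqrt\kappa$ and $\Psi\le4L\sqrt\kappa$.
\end{lemma}

The minimax regret thus has three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Number of outcomes & $\Psi$ & Minimax regret for $R=1$, up to logarithms\\
\midrule
$2\le K\le e^{(3-2\sqrt2)S}$ & $e^{(2-\sqrt2)S}\asymp\kappa^{\sqrt2-1}$ & $\min\{T,\ d\sqrt T+\kappa^{\sqrt2-1}d^2\}$\\
$e^{(3-2\sqrt2)S}\le K\le e^S$ & $\sqrt{Ke^S}$ & $\min\{T,\ d\sqrt T+\sqrt{Ke^S}\,d^2\}$\\
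$K\ge e^S$ & $e^S$ & $\min\{e^ST/K,\ d\sqrt{e^ST/K}+e^Sd^2\}$\\
\bottomrule
\end{tabular}
\end{center}
For fixed $K$, the $\sqrt T$ term dominates from $T\approx\kappa^{2\sqrt2-2}d^2\approx\kappa^{0.83}d^2$ onward. With an additive term $\kappa d^2$, this happens only at $T\approx\kappa^2d^2$. When $K\asymp e^S$ we have $\Psi\asymp\sqrt\kappa$, so $1/2$ is the best exponent of $\kappa$ that holds uniformly in $K$.

\section{Conclusion}
We showed that optimism over a family of conditional score tests attains the minimax regret of MNL regression bandits at every horizon, up to polylogarithmic factors. Several questions remain. The algorithm uses $K^{O(S^2)}$ tests and a non-convex optimization step, and we do not know an efficient algorithm with the same regret. We have not optimized the hidden powers of $S$. Finally, the lower bound needs $d\ge32S^2+1$, and the transient may be shorter in lower dimension.

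\appendix
\section*{Notation}
We write $z_G^*(\x)=z_G(\x,\tb_*)$ and $\Lc_*=\{i\in\Yc:\norm{\bar\tb_{*i}}\le1\}$. At most $S^2$ outcomes lie outside $\Lc_*$. For real $u,v$ let
\[
\alpha(u,v)=\int_0^1\dot\sigma(v+r(u-v))\,dr,\qquad
D(u,v)=(\sigma(u)-\sigma(v))(u-v)=\alpha(u,v)(u-v)^2 .
\]
Since $|\ddot\sigma|\le\dot\sigma$, we have $e^{-|h|}\le\dot\sigma(v+h)/\dot\sigma(v)\le e^{|h|}$. Integrating gives the standard self-concordance bounds
\begin{equation}\label{eq:sc}
\frac{\max\{\dot\sigma(u),\dot\sigma(v)\}}{1+|u-v|}\le\alpha(u,v)\le e^{|u-v|}\dot\sigma(v).
\end{equation}
We also use that, for $a,b>0$,
\begin{equation}\label{eq:harmonic}
\tfrac12\min\{a,b\}\le(a+b)\,\dot\sigma\big(\log(a/b)\big)=\frac{ab}{a+b}\le\min\{a,b\}.
\end{equation}

\section{Proof of Theorem \ref{thm:confidence}}\label{app:confidence}
\begin{lemma}[Theorem 1 of \citealp{faury}]\label{lem:faury}
Let $(\mathcal F_s)$ be a filtration. Let $\x_s$ be $\mathcal F_s$-measurable with $\norm{\x_s}\le1$. Let $\varepsilon_s$ be $\mathcal F_{s+1}$-measurable with $|\varepsilon_s|\le1$ and $\E[\varepsilon_s|\mathcal F_s]=0$. For $\lambda>0$ put $\Hb_t=\lambda I_d+\sum_{s<t}\E[\varepsilon_s^2|\mathcal F_s]\x_s\x_s^T$. With probability at least $1-\delta'$, for all $t\ge1$,
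\[
\Big\lVert\sum_{s<t}\varepsilon_s\x_s\Big\rVert_{\Hb_t^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{2^d\det(\Hb_t)^{1/2}}{\lambda^{d/2}\,\delta'} .
\]
\end{lemma}

Fix a test $(E,g)$. Let $\mathcal F_s$ be generated by the past, $\Dc_s$, $\x_s$ and the event $\{y_s\in E\}$. Let $\varepsilon_s=g(y_s)-\E_{\tb_*}[g|E,\x_s]$ if $y_s\in E$, and $\varepsilon_s=0$ otherwise. The values of $g$ lie in an interval of length $1$, so Lemma \ref{lem:faury} applies, with $\Hb_t=\Hb_t^{E,g}(\tb_*)$.

Take $\delta'=\delta/(2|\Tc|)$. For $t\le T$ we have $\det(\Hb_t)\le\lambda^d(1+T)^d$. Hence the logarithm is at most $\lambda$, and the bound is at most $3\sqrt\lambda$. A union bound over $\Tc$ finishes the proof. \qed

\section{Proofs of Lemmas \ref{lem:local}, \ref{lem:mass} and \ref{lem:geometry}}\label{app:main}
\subsection{Necessary lemmas}
The tests sum over the rounds in which $y_s\in E$ occurred. The first lemma lets us pass between these sums and sums weighted by probabilities.

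\begin{lemma}\label{lem:convert}
For $E\in\Ec$, $i\in E$, $j\in\Yc\setminus\{i\}$ and $\norm{\w}\le4S$, consider the following functions $f(\x,y)$:
\[
\ind\{y\in E\}(\w^T\x)^2,\qquad
\ind\{y\in E\}\Var_{\tb_*}[\ind_i|E,\x](\w^T\x)^2,\qquad
\ind\{y\in\{i,j\}\}D\big(\w^T\x,(\bar\tb_{*i}-\bar\tb_{*j})^T\x\big).
\]
Let $F_t=\sum_{s<t}f(\x_s,y_s)$ and $\bar F_t=\sum_{s<t}\sum_yz_y^*(\x_s)f(\x_s,y)$. With probability at least $1-\delta/2$, for all these $f$ and all $t\in[T]$, we have $F_t\lesssim\bar F_t+d$ and $\bar F_t\lesssim F_t+d$.
\end{lemma}
\begin{proof}
Each $f$ takes values in $[0,16S^2]$ and is $8S$-Lipschitz in $\w$. A random variable $X\in[0,1]$ satisfies $\E e^X\le e^{2\E X}$ and $\E e^{-X}\le e^{-\E X/2}$. So for fixed $f$, the exponentials of $(F_t-2\bar F_t)/(16S^2)$ and $(\bar F_t/2-F_t)/(16S^2)$ are supermartingales. By Ville's inequality, with probability at least $1-2\delta'$, both $F_t-2\bar F_t$ and $\bar F_t/2-F_t$ stay below $16S^2\log(1/\delta')$.

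Take a union bound over the three forms, over $E,i,j$, and over a $(1/T)$-net of the ball of radius $4S$ with at most $(1+8ST)^d$ points. This requires only $\log(1/\delta')\lesssim d$. Moving $\w$ to the net changes each sum by at most $8S$.
\end{proof}

From now on we work on the intersection of the events of Theorem \ref{thm:confidence} and Lemma \ref{lem:convert}. This is the event of Lemma \ref{lem:local}, and the rest of this appendix is deterministic. Fix a round $t$, and write $\tb=\tb_t$, $\Lc=\Lc_t$ and $\w_i=\bar\tb_i-\bar\tb_{*i}$. Both $\tb$ and $\tb_*$ pass every test. Subtracting their scores gives, for every test and every $\w\in\Rb^d$,
\begin{equation}\label{eq:basic}
\sum_{s<t:\ y_s\in E}\big(\E_{\tb}[g|E,\x_s]-\E_{\tb_*}[g|E,\x_s]\big)\w^T\x_s
\le3\sqrt\lambda\Big(\norm{\w}_{\Hb_t^{E,g}(\tb)}+\norm{\w}_{\Hb_t^{E,g}(\tb_*)}\Big).
\end{equation}

\begin{lemma}[Nearly linear log-odds]\label{lem:binary}
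Let $E\in\Ec$ with $|E|\ge2$, and let $i\in E$. Let $u_s$ and $v_s$ be the log-odds of $i$ against $E\setminus\{i\}$ at $\x_s$, under $\tb$ and $\tb_*$ respectively. Suppose $u_s-v_s=\w^T\x_s+h_s$ with $\norm{\w}\le4S$ and $|h_s|\le4$. Then, with sums over $\{s<t:y_s\in E\}$,
\[
X:=\sum D(u_s,v_s)\le C(S\lambda+Y),\qquad\text{where } Y:=\sum\dot\sigma(v_s)h_s^2 .
\]
\end{lemma}
\begin{proof}
Let $\alpha_s=\alpha(u_s,v_s)$ and $Z=\sum\alpha_sh_s^2$. If $|u_s-v_s|\ge8$, then $h_s^2\le(u_s-v_s)^2/4$. Otherwise $\alpha_s\le e^8\dot\sigma(v_s)$. Hence $Z\le X/4+e^8Y$.

Apply \eqref{eq:basic} with $g=\ind_i$. Its left side equals $\sum\alpha_s(u_s-v_s)(u_s-v_s-h_s)\ge(X-Z)/2$. Since $1+|u_s-v_s|\le9S$, \eqref{eq:sc} shows that both norms on the right have square at most
\[
16S^2\lambda+9S\sum\alpha_s(\w^T\x_s)^2\le16S^2\lambda+18S(X+Z).
\]
By the AM--GM inequality, $X-Z\le CS\lambda+(X+Z)/4$. Therefore $\frac34X\le CS\lambda+\frac54Z\le CS\lambda+\frac5{16}X+CY$.
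\end{proof}

For a pair $E=\{i,j\}$, the lemma applies with $\w=\w_i-\w_j$ and $h_s=0$. By Lemma \ref{lem:convert}, there is a number $1\le B\lesssim d$, not depending on $t$, such that for all $i\ne j$ in $\Yc$,
\begin{align}
\sum_{s<t}z^*_{\{i,j\}}(\x_s)\,D\big((\bar\tb_i-\bar\tb_j)^T\x_s,\ (\bar\tb_{*i}-\bar\tb_{*j})^T\x_s\big)&\le B,\label{eq:pairD}\\
\sum_{s<t}\min\{z_i^*(\x_s),z_j^*(\x_s)\}\big((\w_i-\w_j)^T\x_s\big)^2&\le B.\label{eq:pairQ}
\end{align}
The second line follows from the first by \eqref{eq:sc} and \eqref{eq:harmonic}, after enlarging $B$.

We next linearize the merged cell. Let $n=|\Lc|$. With all sums over $l\in\Lc$, define
\[
a_l=\max\{\norm{\bar\tb_l},\norm{\bar\tb_{*l}}\}\le1,\qquad \bar a^2=\frac1n\sum a_l^2,\qquad c_l=a_l^2+\bar a^2,\qquad Q(\x)=\frac1n\sum c_l(\w_l^T\x)^2 .
\]
The true probabilities of two outcomes in $\Lc$ differ by a factor of at most $e^2$. Thus
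\begin{equation}\label{eq:Q}
z_\Lc^*(\x)Q(\x)\le e^2\sum c_l\min\{z_l^*(\x),z_0^*(\x)\}(\w_l^T\x)^2,\qquad\text{and}\qquad\sum c_l\le4S^2 .
\end{equation}
Let $\tilde\rho_l$ be $\rho_l$ minus the uniform average of the rewards over $\Lc$, and put
\[
\tau^2=\frac1n\sum\tilde\rho_l^2,\qquad\bar\w=\frac1n\sum\w_l,\qquad\tilde\w=\frac1{n\tau}\sum\tilde\rho_l\w_l ,
\]
with $\tilde\w=\mathbf0$ if $\tau=0$. Then $\norm{\bar\w}\le2$, and $\norm{\tilde\w}\le2S/\sqrt n$ by Cauchy--Schwarz.

\begin{lemma}[The merged cell]\label{lem:light}
For $\norm{\x}\le1$,
\begin{align*}
\log\sum_{l\in\Lc}e^{\bar\tb_l^T\x}-\log\sum_{l\in\Lc}e^{\bar\tb_{*l}^T\x}&=\bar\w^T\x+h_1(\x),\\
\E_{\tb}[\rho_y|\Lc,\x]-\E_{\tb_*}[\rho_y|\Lc,\x]&=\tau\big(\tilde\w^T\x+h_2(\x)\big),
\end{align*}
where $|h_1|\le4$ and $h_1^2+h_2^2\le CQ$. Under both parameters, the variance of $\rho_y$ given $\Lc$ and $\x$ lies in $[e^{-2}\tau^2,e^2\tau^2]$.
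\end{lemma}
\begin{proof}
Put $\Delta_l=\w_l^T\x\in[-2,2]$. For $r\in[0,1]$, let $q=q^r$ be the distribution on $\Lc$ with logits $s_l=\bar\tb_{*l}^T\x+r\Delta_l\in[-a_l,a_l]$. Then $e^{-2}\le nq_l\le e^2$. This gives the variance bounds, since $\Var_q(\rho)=\min_b\sum q_l(\rho_l-b)^2$. Moreover,
\[
-\bar a\le\frac1n\sum s_l\le\log\Big(\frac1n\sum e^{s_l}\Big)\le\frac1n\sum(e^{s_l}-1)\le2\bar a .
\]
Hence $|\log(nq_l)|\le a_l+2\bar a$, and so $|q_l-1/n|\le C\sqrt{c_l}/n$.

The two differences in the lemma are the integrals over $r\in[0,1]$ of $\sum q_l\Delta_l$ and of $\Cov_q(\rho,\Delta)$. For the first,
\[
\Big|\sum q_l\Delta_l-\bar\w^T\x\Big|=\Big|\sum(q_l-\tfrac1n)\Delta_l\Big|\le\min\{4,C\sqrt Q\}.
\]
For the second, $\sum\tilde\rho_l=0$ gives
\[
\Cov_q(\rho,\Delta)-\tau\tilde\w^T\x=\sum(q_l-\tfrac1n)\tilde\rho_l\Delta_l-\Big(\sum(q_l-\tfrac1n)\tilde\rho_l\Big)\Big(\sum q_l\Delta_l\Big).
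\]
By Cauchy--Schwarz, the first term has absolute value at most $C\tau\sqrt Q$. The product has absolute value at most $C\tau\bar a\,(\frac1n\sum\Delta_l^2)^{1/2}\le C\tau\sqrt Q$. If $\tau=0$, take $h_2=0$.
\end{proof}

\begin{lemma}\label{lem:group}
For every $i\notin\Lc$,
\[
\sum_{s<t}\min\{z_i^*(\x_s),z_\Lc^*(\x_s)\}\big((\w_i-\bar\w)^T\x_s\big)^2\lesssim d .
\]
Also, $\sum_{s<t}z_\Lc^*(\x_s)(\tilde\w^T\x_s)^2\lesssim d$.
\end{lemma}
\begin{proof}
By \eqref{eq:Q}, and \eqref{eq:pairQ} with $j=0$,
\begin{equation}\label{eq:Qsum}
\sum_{s<t}z_\Lc^*(\x_s)Q(\x_s)\lesssim d .
\end{equation}
The function $Q$ is a nonnegative combination of the functions $(\w_l^T\x)^2$ with total weight at most $4S^2$. So Lemma \ref{lem:convert} can be applied to it term by term.

For the first claim, use Lemma \ref{lem:binary} with $E=\Lc\cup\{i\}\in\Ec$, $\w=\w_i-\bar\w$ and $h_s=-h_1(\x_s)$. By \eqref{eq:harmonic}, $z_E^*(\x_s)\dot\sigma(v_s)\le z_\Lc^*(\x_s)$. Lemma \ref{lem:convert} and \eqref{eq:Qsum} then give $Y\lesssim d$, and hence $X\lesssim d$. By \eqref{eq:sc},
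\[
\sum_{s<t:\ y_s\in E}\dot\sigma(v_s)(\w^T\x_s)^2\le18SX+2Y\lesssim d .
\]
Lemma \ref{lem:convert} and \eqref{eq:harmonic} turn this into the first claim.

For the second claim we may assume $\tau>0$. Apply \eqref{eq:basic} to the reward test on $E=\Lc$, with $\w=(r_\Lc/\tau)\tilde\w$. Since $r_\Lc\le2\sqrt n\,\tau$, we have $\norm{\w}\le4S$. Let $X'=\sum(\tilde\w^T\x_s)^2$ and $Y'=\sum h_2(\x_s)^2$, with sums over $\{s<t:y_s\in\Lc\}$. By Lemma \ref{lem:light}, the left side of \eqref{eq:basic} is at least $(X'-Y')/2$, and both squared norms on its right are at most $16S^2\lambda+e^2X'$. Therefore $X'\le C(S\lambda+Y')$. Lemma \ref{lem:convert} and \eqref{eq:Qsum} give $Y'\lesssim d$. One more use of Lemma \ref{lem:convert}, for $X'$, proves the claim.
\end{proof}

\subsection{Completing the proof of Lemma \ref{lem:local}}
We transfer these bounds from the past actions to $\x_t$. Let $\mathcal G$ consist of $\Lc_*$, $\{0\}$ and the singletons outside $\Lc_*$. This family has at most $S^2+2$ members and does not depend on $t$. For each weight function $\omega=\min\{z_G^*,z_{G'}^*\}$ with $G,G'\in\mathcal G$, possibly equal, let
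\[
\Vb_t^\omega=I_d+\sum_{s<t}\omega(\x_s)\x_s\x_s^T,\qquad\text{and put}\qquad\phi_t=\max_\omega\ \omega(\x_t)\norm{\x_t}^2_{(\Vb_t^\omega)^{-1}} .
\]
For each $\omega$, the elliptical potential lemma \citep[Lemma 11]{abbasi} gives $\sum_{t\le T}\omega(\x_t)\norm{\x_t}^2_{(\Vb_t^\omega)^{-1}}\le2d\log(1+T)$. Hence $\sum_t\phi_t\lesssim d$.

At every $\x$ in the unit ball, $z_i^*/z_0^*\in[1/e,e]$ for $i\in\Lc_*$, and $z_\Lc^*\le z_{\Lc_*}^*\le z_\Lc^*+eS^2z_0^*\le Nz_\Lc^*$. So if each of $G,G'$ is a singleton or $\Lc$, the function $\omega'=\min\{z_G^*,z_{G'}^*\}$ is within a factor $N$ of one of the weights $\omega$. For $\norm{\w}\le4S$, Cauchy--Schwarz in the $\Vb_t^\omega$-norm now gives
\[
\sum_{s<t}\omega'(\x_s)(\w^T\x_s)^2\lesssim d\quad\Longrightarrow\quad\omega'(\x_t)(\w^T\x_t)^2\lesssim d\phi_t .
\]
Apply this to \eqref{eq:pairQ} and to Lemma \ref{lem:group}, and then use \eqref{eq:Q}. At $\x=\x_t$, each of the quantities
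\[
\min\{z_i^*,z_j^*\}\big((\w_i-\w_j)^T\x\big)^2,\qquad
\min\{z_i^*,z_\Lc^*\}\big((\w_i-\bar\w)^T\x\big)^2\ \ (i\notin\Lc),\qquad
z_\Lc^*(\tilde\w^T\x)^2,\qquad z_\Lc^*Q
\]
is therefore $\lesssim d\phi_t$.

Let $\xi_t$ be $d\phi_t$ times a sufficiently large factor of the kind hidden by $\lesssim$. Part (a) follows because $\eta_{\{i\},\{j\}}=(\w_i-\w_j)^T\x_t$ and $\eta_{\{i\},\Lc}=(\w_i-\bar\w)^T\x_t-h_1(\x_t)$. For part (b), the law of total variance and Lemma \ref{lem:light} give $z_\Lc^*\tau^2\le e^2\nu_t$. Thus
\[
(z_\Lc^*)^2(m_\Lc-m_\Lc^*)^2=z_\Lc^*\tau^2\cdot z_\Lc^*\big(\tilde\w^T\x_t+h_2(\x_t)\big)^2\le\nu_t\xi_t ,
\]
which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:geometry}}
Split the sequence into consecutive blocks of length $n_0$ and discard the remainder. There are at least $16S^2+1$ blocks. Let $\bb_r$ be the mean of block $r$, and let $\cb_r$ be the point of smallest norm in the convex hull of $\bb_1,\dots,\bb_r$.

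Suppose every $\x_t$ in block $r+1$ has $\cb_r^T(\x_t-\cb_r)<-1/(2S)$. Then so does $\bb_{r+1}$, and
\[
\norm{\cb_{r+1}}^2\le\Big\lVert\cb_r+\frac{\bb_{r+1}-\cb_r}{8S}\Big\rVert^2<\norm{\cb_r}^2-\frac1{8S^2}+\frac4{64S^2}=\norm{\cb_r}^2-\frac1{16S^2}.
\]
Since $\norm{\cb_1}\le1$, this cannot happen for every $r$. So there are an $r$ and an index $t$ in block $r+1$ such that $\bar\x:=\cb_r$ satisfies $\bar\x^T(\x_t-\bar\x)\ge-1/(2S)$. As a mixture of earlier block means, $\bar\x$ puts weight at most $1/n_0$ on each index.

For unit vectors $\mathbf f,\mathbf f'\in\Rb^K$,
\[
\norm{\mathbf f\bar\x^T+\mathbf f'(\x_t-\bar\x)^T}^2=\norm{\x_t}^2-2(1-\mathbf f^T\mathbf f')\,\bar\x^T(\x_t-\bar\x)\le1+\frac2S\le\Big(1+\frac1S\Big)^2 .
\]
Taking the Frobenius inner product with $\tb$ gives $\mathbf f^T\tb\bar\x+\mathbf f'^T\tb(\x_t-\bar\x)\le S+1$. Now maximize over $\mathbf f$ and $\mathbf f'$. \qed

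\subsection{Completing the proof of Lemma \ref{lem:mass}}
Fix $p\in(0,1]$ and let $\epsilon=p/(N^{c_0}\Psi)$, where $c_0>0$ is a universal constant chosen below. Call round $t$ \emph{bad} if $p_t\ge p$ and $\xi_t\le\epsilon$. We will show that
\begin{equation}\label{eq:bad}
\#\{\text{bad rounds}\}\lesssim d/\epsilon .
\end{equation}
At most $\sum_t\xi_t/\epsilon\lesssim d^2/\epsilon$ rounds have $\xi_t>\epsilon$. So \eqref{eq:bad} gives $\#\{t:p_t\ge p\}\lesssim\Psi d^2/p$, uniformly in $p$. The lemma follows, since
\[
\sum_tp_t\le1+\int_{1/T}^1\#\{t:p_t\ge p\}\,dp\lesssim\Psi d^2 .
\]

\paragraph{Sorting the bad rounds.}
In a bad round there is a cell $G_t$ with $\eta_{G_t,J_t}>1$ and $z_{G_t}(\x_t,\tb_t)\ge p$. Lemma \ref{lem:local}(a) gives $z^*_{G_t}(\x_t)\le\epsilon$. Let $i_t=0$ if $G_t=\Lc_t$. Otherwise let $i_t\neq0$ be the element of $G_t$.

Put $k=\log(K+1)$. If some outcome outside $\Lc_*$ has true logit at least $k$ at $\x_t$, let $j_t$ be such an outcome with the largest logit. Otherwise let $j_t=0$. The true normalizing sum at $\x_t$ is at most $N\max\{e^k,\exp(\bar\tb_{*j_t}^T\x_t)\}$. Therefore
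\begin{equation}\label{eq:gamma}
z^*_{j_t}(\x_t)\ge\gamma,\qquad\text{where }\gamma=e^{-k}/N\text{ if }j_t=0,\text{ and }\gamma=1/N\text{ otherwise}.
\end{equation}
The \emph{type} of a bad round is the triple $(i_t,j_t,\lfloor\bar\tb_{*j_t}^T\x_t\rfloor)$, where all values $i_t\in\Lc_*$ are identified. There are at most $(S^2+1)^2(S+1)\lesssim1$ types. Let $n_0=\lceil B/\epsilon\rceil$. To prove \eqref{eq:bad}, it suffices to show that each type has fewer than $18S^2n_0$ rounds.

\paragraph{Consequences of a frequent type.}
Suppose some type has at least that many rounds. Apply Lemma \ref{lem:geometry} to their actions. We obtain a round $t$ and a distribution $\pi$ on earlier rounds of the same type, with weights at most $\epsilon/B$. Write $i=i_t$, $j=j_t$ and
\[
\ub=\tb_t\x_t,\qquad\vb=\tb_t\bar\x,\qquad\zb=\ub-\vb,\qquad u_0=v_0=0 .
\]
Then
\begin{equation}\label{eq:budget}
\norm{\vb}+\norm{\zb}\le S+1 .
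\end{equation}
On the support of $\pi$ we have $z_j^*(\x_s)\ge\gamma$. We also have $z_i^*(\x_s)\le e^2z_{i_s}^*(\x_s)\le e^2\epsilon$ there, because $i$ and $i_s$ are equal or both lie in $\Lc_*$. Put $a=\log(e^2\epsilon/\gamma)$. We claim that, for any outcome $l\ne j$,
\begin{equation}\label{eq:rare}
\text{if }a\le0\text{ and }(\bar\tb_{*l}-\bar\tb_{*j})^T\x_s\le a\text{ on the support of }\pi,\text{ then }v_l-v_j\le a+2 .
\end{equation}
Indeed, if $V\le a\le0$ and $U>a+1$, then
\[
D(U,V)\ge(\sigma(a+1)-\sigma(a))(U-a)\ge e^a(U-a)/5 .
\]
So $U\le a+1+5e^{-a}D(U,V)$ for every real $U$. Take $U=(\bar\tb_{tl}-\bar\tb_{tj})^T\x_s$ and $V=(\bar\tb_{*l}-\bar\tb_{*j})^T\x_s$, and average over $\pi$. By \eqref{eq:pairD}, the average of $D(U,V)$ is at most $\epsilon/\gamma=e^{a-2}$. This proves \eqref{eq:rare}.

Whenever $a\le0$, \eqref{eq:rare} applies to $l=i$. In that case $i\ne j$, since $z_i^*(\x_t)\le\epsilon<\gamma$, and $z_i^*/z_j^*\le e^a$ on the support of $\pi$.

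Let $\ell=\log(1/\epsilon)$ and $\ell'=\log(1/p)\ge0$. Write $X\preceq Y$ for $X\le Y+C\log N$, with a universal $C$ that does not depend on $c_0$; note that $\log N\ge1$. We show that
\begin{equation}\label{eq:target}
\ell-\ell'\preceq\max\Big\{(2-\sqrt2)S,\ \min\Big\{\frac{S+k}2,\,S\Big\}\Big\}.
\end{equation}
The right side is at most $\log\Psi+1$, whereas $\ell-\ell'=\log\Psi+c_0\log N$. For large enough $c_0$ this is the desired contradiction.

\paragraph{Case 1: $j=0$.}
Here $a=2+\log N+k-\ell$. Since $K+1\le|\Lc_t|+2S^2\le N|\Lc_t|$, we have $|\Lc_t|\ge e^k/N$.

If $G_t=\Lc_t$, then $\epsilon\ge z_{\Lc_t}^*(\x_t)\ge|\Lc_t|\gamma/e\ge1/(eN^2)$. So $\ell\preceq0$, and \eqref{eq:target} holds.

Otherwise $p\le z_i(\x_t,\tb_t)\le e^{u_i+1}/|\Lc_t|$, which gives $k-\ell'\preceq u_i\le S$. If $a>0$, then $\ell\preceq k$, so $\ell-\ell'\preceq\min\{k,S\}$, and \eqref{eq:target} holds. If $a\le0$, then \eqref{eq:rare} gives $v_i\preceq k-\ell$. By \eqref{eq:budget},
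\[
\ell-\ell'\preceq\zeta_i\le S+1,\qquad 2\ell-\ell'-k\preceq\zeta_i-v_i\le S+1 .
\]
Since $\ell'\ge0$, these imply $\ell-\ell'\preceq\min\{S,(S+k)/2\}$.

\medskip\noindent In the remaining cases $j\ne0$, so $a=2+\log N-\ell$. If $a>0$, then $\ell\preceq0$ and we are done. We therefore assume $a\le0$, and \eqref{eq:rare} gives $\ell\preceq v_j-v_i$.

\paragraph{Case 2: $j\ne0$ and $i=0$.}
Now $\ell\preceq v_j\le S$. Also $p\le z_{\Lc_t}(\x_t,\tb_t)\le e^{k+1-u_j}$, so $u_j\le k+1+\ell'$. Hence
\[
2\ell-\ell'-k\preceq2v_j-u_j=v_j-\zeta_j\le S+1 .
\]
Again $\ell-\ell'\preceq\min\{S,(S+k)/2\}$.

\paragraph{Case 3: $j\ne0$ and $i\ne0$.}
From $p\le z_i(\x_t,\tb_t)\le e^{u_i-u_j}$ we get $u_i-u_j\ge-\ell'$. Thus
\begin{equation}\label{eq:two}
\ell\preceq v_j-v_i\le\sqrt2\,\norm{\vb},\qquad\ell-\ell'\preceq\zeta_i-\zeta_j\le\sqrt2\,\norm{\zb}.
\end{equation}
We remove one of the two factors $\sqrt2$. Let $b\ge0$ be the third entry of the type. The true logit of $j$ lies in $[b,b+1)$ at $\x_t$ and on the support of $\pi$.

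If $b\ge-a$, then \eqref{eq:rare} applies to $l=0$ and gives $\ell\preceq v_j\le\norm{\vb}$.

If $b<-a$, then $z_j^*\ge z_0^*\ge\gamma e^{-b-1}\ge\gamma e^{a-1}\ge\epsilon$ at $\x_t$ and on the support of $\pi$. Lemma \ref{lem:local}(a) for $\{j\}$ and $\{0\}$, together with $\xi_t\le\epsilon$, gives $|\w_j^T\x_t|\le1$. By \eqref{eq:pairQ}, $\sum_s\pi_s(\w_j^T\x_s)^2\le1$, so $|\w_j^T\bar\x|\le1$. Since $|\bar\tb_{*j}^T(\x_t-\bar\x)|\le1$, we obtain $|\zeta_j|\le3$. Hence $\ell-\ell'\preceq\zeta_i\le\norm{\zb}$.

In either situation, combining with \eqref{eq:two} and \eqref{eq:budget} gives
\[
\Big(1+\frac1{\sqrt2}\Big)(\ell-\ell')\preceq\norm{\vb}+\norm{\zb}\le S+1 .
\]
So $\ell-\ell'\preceq(2-\sqrt2)S$. This proves \eqref{eq:target} and the lemma. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By Lemma \ref{lem:constants} we may replace $L$ by $\bar L=\min\{1,e^S/K\}$. We prove the two lower bounds
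\[
cR\min\{\bar LT,d\sqrt{\bar LT}\}\qquad\text{and}\qquad cR\min\{\bar LT,\Psi d^2/S^4\},
\]
on decision sets that depend only on $(K,S,d,T)$. The larger of the two implies the theorem.

\subsection{The instances}
Let $d'=d-1\ge32S^2$ and $\mathcal U=\{\pm1/\sqrt{d'}\}^{d'}$. Take $\bb\in\Rb^K$ and $a>0$ with $\norm{\bb}+a\le S$, and put $\beta=\norm{\bb}/(\norm{\bb}+a)$. For $\ub,\vb\in\mathcal U$ define
\[
\x_\ub=\big(\sqrt\beta,\ \sqrt{1-\beta}\,\ub\big),\qquad
\tb_\vb=\Big[\ \frac{\bb}{\sqrt\beta}\quad\frac{a\,\e_1\vb^T}{\sqrt{1-\beta}}\ \Big],
\]
where the first column is zero if $\bb=\mathbf0$. Then $\norm{\x_\ub}=1$, $\norm{\tb_\vb}=\norm{\bb}+a\le S$ and $\tb_\vb\x_\ub=\bb+a(\ub^T\vb)\e_1$. The decision set is $\{\x_\ub:\ub\in\mathcal U\}$.

Let $\ub_t$ index the action of round $t$. Put $X_t=\ub_t^T\vb$ and $Y_t=\ind\{y_t=1\}$, and call $Y_t=1$ a success. Under $\tb_\vb$ the success probability is
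\[
q_t=\sigma(s_0+aX_t),\qquad s_0:=b_1-\log\Big(1+\sum_{j\ge2}e^{b_j}\Big).
\]
The regret of the round is $R(q_*-q_t)\ge0$, where $q_*=\sigma(s_0+a)$. Given $Y_t=0$, the law of $y_t$ does not depend on $\vb$. We write $\E_\vb$ for expectation under $\tb_\vb$, and $\E$ for its average over uniform $\vb\in\mathcal U$.

\begin{lemma}\label{lem:assouad}
Let $\tau\le T$ be a stopping time with $\E_\vb\sum_{t\le\tau}Y_t\le M$ for all $\vb$. Let $\hat\vb$ be a function of the first $\tau$ rounds with $\norm{\hat\vb}_\infty\le F/\sqrt{d'}$. Then $\E[\hat\vb^T\vb]\le2aF\sqrt M/d'$.
\end{lemma}
\begin{proof}
Flipping one coordinate of $\vb$ changes the success logit by an amount $h$ with $|h|=2a/d'\le1$. The Bernoulli relative entropy satisfies
\[
\mathrm{kl}(\sigma(s),\sigma(s+h))=h^2\int_0^1(1-r)\dot\sigma(s+rh)\,dr\le2h^2\sigma(s).
\]
By the chain rule, the relative entropy between the two laws of the stopped history is at most $2h^2\E_\vb\sum_{t\le\tau}q_t\le8a^2M/d'^2$. By Pinsker's inequality, their total variation distance is at most $2a\sqrt M/d'$. Pairing each $\vb$ with its flip in coordinate $l$ gives $\E[\hat v_lv_l]\le(F/d')\cdot2a\sqrt M/d'$. Now sum over $l$.
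\end{proof}

\subsection{The leading term}
Take $\bb=(\min\{S,\log K\}-\frac12)\e_1$ and $a=\min\{\frac12,d'/(4\sqrt{\bar LT})\}$. Then $s_0=\log\bar L-\frac12$. All success logits lie in $[\log\bar L-1,\log\bar L]$, where $\sigma\le\bar L$ and $\dot\sigma\ge\bar L/(4e)$. Apply Lemma \ref{lem:assouad} with $\tau=T$, $M=\bar LT$, $\hat\vb=\sum_t\ub_t$ and $F=T$. It gives $\E\sum_tX_t\le T/2$. Therefore
\begin{equation}\label{eq:lb1}
\E[R_T]\ge\frac{R\bar La}{4e}\,\E\sum_t(1-X_t)\ge cR\min\{\bar LT,d\sqrt{\bar LT}\}.
\end{equation}

\subsection{The transient term}
Take $a=\log\Psi$, and choose $\bb$ according to the regime.
\begin{itemize}
\item If $K\ge e^S$, then $a=S$. Take $\bb=\mathbf0$, so that $s_0+a=\log\bar L$.
\item If $e^{(3-2\sqrt2)S}\le K<e^S$, then $a=(S+\log K)/2$. Take $\bb=-(S-a)\e_1$, so that $s_0+a=0$.
\item If $K<e^{(3-2\sqrt2)S}$, then $a=(2-\sqrt2)S$. Take $\bb=\frac a2(\e_2-\e_1)$. Then $s_0=-\frac a2-\log(K-1+e^{a/2})$. Since $K\le e^{a/2}$, we have $s_0+a\in[-\log2,0]$.
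\end{itemize}
In each regime $\norm{\bb}+a=S$, and
\[
\bar L/3\le q_*\le1/2,\qquad q_0:=\sigma(s_0)\le e^{s_0+a}/\Psi\le2q_*/\Psi .
\]

Let $M=\lfloor d'^2/(32S^2)^2\rfloor\ge1$ and $\Gamma=\min\{\bar LT/3,M\Psi/24\}$. Since $M\ge cd^2/S^4$, it suffices to prove a lower bound $cR\Gamma$. If $\Gamma\le4M$, then $\Gamma\le\min\{\bar LT,d^2\}\le\min\{\bar LT,d\sqrt{\bar LT}\}$, and the instance behind \eqref{eq:lb1} already gives it. So assume $\Gamma>4M$.

Let $n=\min\{T,\lfloor M\Psi/(24q_*)\rfloor\}$. Then $nq_0\le M/12$ and $nq_*\ge\Gamma-\frac12$. Let $\tau$ be the smaller of $n$ and the time of the $M$-th success. Apply Lemma \ref{lem:assouad} with $\hat\vb=\sum_{t\le\tau}(Y_t-q_0)\ub_t$ and $F=2M$:
\[
\E\sum_{t\le\tau}(q_t-q_0)aX_t=a\,\E[\hat\vb^T\vb]\le\frac{4a^2M\sqrt M}{d'}\le\frac M8 .
\]
Every summand on the left is nonnegative. If $q_t>3q_0$, then $aX_t\ge\log3>1$, because $\log\sigma$ is increasing and $1$-Lipschitz; in that case also $q_t-q_0\ge q_t/2$. So in all cases $q_t\le3q_0+2(q_t-q_0)aX_t$, and
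\[
\E\sum_{t\le\tau}Y_t=\E\sum_{t\le\tau}q_t\le3nq_0+\frac M4\le\frac M2 .
\]
By Markov's inequality, the $M$-th success occurs by round $n$ with probability at most $1/2$. Hence $\E\tau\ge n/2$, and
\[
\E[R_T]\ge R\,\E\sum_{t\le\tau}(q_*-q_t)\ge\frac R2(nq_*-M)\ge\frac R2\Big(\Gamma-\frac12-M\Big)\ge\frac{R\Gamma}4 .
\]
This proves the theorem. \qed

\section{Proof of Lemma \ref{lem:constants}}\label{app:constants}
The logit vector $\mathbf s=\tb\x$ ranges over the ball of radius $S$ in $\Rb^K$.

\paragraph{Bounds on $L$.}
At $\mathbf s=\min\{S,\log K\}\e_1$ we have $\A_{11}=\bar L/(1+\bar L)^2\ge\bar L/4$. For the upper bound, use $\lambda_{\max}(\A)\le\max_iz_i\le1$. If $K\ge4S^2$, then $\sum_je^{s_j}\ge K-\sqrt KS\ge K/2$, so $L\le2\bar L$. If $K<4S^2$, then $\bar L\ge\min\{1,e^S/(4S^2)\}\ge e^2/16>1/3$.

\paragraph{Bounds on $\kappa$.}
The Sherman--Morrison formula gives $\A^{-1}=\diag(1/z_i)+\mathbf1\mathbf1^T/z_0$. So $\lambda_{\max}(\A^{-1})$ lies between the maximum and the sum of $\max_{i\in[K]}1/z_i$ and $K/z_0$. At $\mathbf s=S\e_1$ we have $K/z_0=K^2+Ke^S$. At $\mathbf s=S(\e_2-\e_1)/\sqrt2$ we have $1/z_1\ge e^{\sqrt2S}$. This proves the lower bound.

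For a vector with at most $K$ entries and norm $r$, expanding the exponentials gives
\[
1+\sum_je^{s_j}\le1+K+\sqrt K\,r+\sum_{l\ge2}\frac{r^l}{l!}\le2(K+e^r).
\]
Hence $K/z_0\le2K(K+e^S)$. Apply the same bound to $\mathbf s$ with entry $i$ removed, whose norm $r$ satisfies $|s_i|+r\le\sqrt2S$. This gives $1/z_i\le1+2Ke^S+2e^{\sqrt2S}$, and the upper bound follows.

\paragraph{Bounds on $\Psi$.}
Since $2-\sqrt2<\sqrt2/2$, the lower bound on $\kappa$ gives $\Psi\le\sqrt\kappa$. If $K\le e^S$, then $4L\ge1$, so $\Psi\le4L\sqrt\kappa$. If $K>e^S$, then $4L\sqrt\kappa\ge(e^S/K)\cdot K=\Psi$. \qed

\end{document}
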